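# The value of local computation in federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated dual method of Fan, Fang and Friedlander is slower than their lower bound by a factor $\sqrt N$, where $N$ is the number of clients. The method evaluates one conjugate gradient per participation, whereas the lower bound allows unlimited local work. We ask how many rounds local work can save, and answer with sharp leading constants. Suppose that $\tau$ random clients join each round and that the condition number $\kappa$ is large. With $K$ conjugate gradients per participation, the optimal number of rounds per factor $e$ of squared error is asymptotically $N\sqrt\kappa/(2\tau K)$, provided $K$ is well below saturation. With unlimited local work it is $\sqrt{N\kappa}/(2\tau)$ for $\tau\ll\sqrt N$, and $\sqrt\kappa/4$ for $\tau\gg\sqrt N$. The main tool is a variance-reduced splitting method in which returning clients catch up on the steps they missed.

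## 1 Introduction

In federated optimization, a server and $N$ clients solve

$$\min_w\ \sum_{i=1}^N f_i(w),\tag{P}$$

where only client $i$ has access to $f_i$. Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha$. In each round the server reaches a random cohort of $\tau$ clients.

Fan, Fang and Friedlander (2022) apply coordinate descent to the dual of (P), which gives the method FedDCD. Its accelerated version needs $O\big(\frac N\tau\sqrt\kappa\log\frac1\epsilon\big)$ rounds. For large $\kappa$ they give a lower bound of order $\frac{\sqrt N}\tau\sqrt\kappa\log\frac1\epsilon$, and they ask which bound can be improved.

The two bounds concern different resources. A participant in FedDCD evaluates the conjugate gradient $\nabla f_i^*$ once, while a participant in the lower bound may compute without limit. This suggests a different question: *exactly how much communication does each additional local evaluation save, and when does the saving stop?*

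We measure a method by its *time constant* $R$: its expected squared error after $t$ rounds is $O((1-1/R)^t)$. Define

$$M=\frac N\tau,\qquad A=\frac{N+\sqrt{N^2+N\kappa}}{2\tau},\qquad B=\frac{\sqrt\kappa}4,\qquad D=\frac{\kappa}{2\sqrt\kappa-1}.$$

We prove three results, each valid for all $2\le\tau\le N$ and $\kappa>1$.

1. With one conjugate gradient per participation, the optimal time constant satisfies
$$\sqrt{1-1/N}\;MD\ \le\ R_{\rm one}\ \le\ MD.$$
2. With unlimited local computation, it satisfies
$$(1-1/N)\max\{A,B\}\ \le\ R_\infty\ \le\ (1+7N^{-1/3})\sqrt{A^2+B^2}+1.$$
This is the main result. It gives a linear speedup in $\tau$, with the optimal constant, throughout the range $\tau=o(\sqrt N)$.
3. With $K$ conjugate gradients per participation on average, it is $R_K=\Theta(M\sqrt\kappa/K+A+B)$. When the first term dominates, its sharp coefficient is $1/2$.

In particular, $R_{\rm one}/R_\infty\sim\sqrt N$ when $\tau=o(\sqrt N)$ and $N=o(\kappa)$. In this range, the gap observed by Fan et al. is precisely the value of local computation.

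## 2 Related work

Minibatch Katyusha (Allen-Zhu, 2018) attains the order $A+B$, but it uses periodic full gradients and its analysis does not give sharp constants. Local training with client sampling attains $O(M+\sqrt{M\kappa})$ (Grudzień et al., 2023). The closest explicit rate is that of minibatch Point-SAGA (Defazio, 2016; Condat and Richtárik, 2024). Optimizing the step size in Theorem 1 of the latter paper gives a time constant $\sim\frac12\sqrt{N\kappa/\tau}$ for large $\kappa$. We improve it by a factor $\sqrt\tau$ when $\tau=o(\sqrt N)$, and show that no further gain is possible. Cohort-size trade-offs under Hessian similarity are studied by Wang (2026).

Lower bounds of the right order for finite sums are due to Woodworth and Srebro (2016), Lan and Zhou (2018) and Xie et al. (2019). Xie et al. and Fan et al. distribute the links of Nesterov's chain among the clients. We use a tree to obtain the sharp constant. Its two-client case is essentially the construction of Arjevani and Shamir (2015). Our bound for conjugate gradients adapts the exact lower bound of Drori and Taylor (2022).

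Our algorithms use several known ingredients:

- the contraction behind Peaceman–Rachford splitting (Giselsson and Boyd, 2017; Pathak and Wainwright, 2020);
- the inequality behind the triple and robust momentum methods (Van Scoy et al., 2018; Cyrus et al., 2018), written in dissipative form (Hu and Lessard, 2017);
- control variates as in SAGA (Defazio et al., 2014), and Katyusha's pull towards stored information;
- the cohort projection of Necoara et al. (2017), which FedDCD also uses.

The triple momentum constant has been extended to composite problems with full gradients (Ushiyama, 2025), and we claim no novelty for $\tau=N$. The contribution here is a way to combine these ingredients under partial participation without losing a constant factor.

## 3 Problem formulation

Let $w^*$ solve (P), and put $y_i^*=\nabla f_i(w^*)$. Then $\sum_iy_i^*=0$, and $y^*$ solves the dual problem

$$\min_y\ \sum_i f_i^*(y_i)\quad\text{subject to}\quad\sum_iy_i=0.\tag{D}$$

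### 3.1 Assumptions and notations

**Assumption 3.1 (Objectives).** The $f_i$ are $\alpha$-strongly convex and $\beta$-smooth on a real Hilbert space, with $0<\alpha<\beta$.

**Assumption 3.2 (Participation).** The cohorts $I_1,I_2,\dots$ are independent uniform $\tau$-subsets of $[N]$, where $2\le\tau\le N$.

We use a linear-span model like that of Fan et al., and count a download, local work and an upload as one round.

**Definition 3.3 (Black-box procedure).** The server and each client store vectors, initially only $0$. Every query, transmitted vector and output lies in the span of its owner's stored vectors. The coefficients are arbitrary.

In round $t$ the server sends finitely many vectors to each $i\in I_t$. That client makes finitely many calls to $\nabla f_i$, $\nabla f_i^*$ or $(\mathrm{Id}+\gamma\nabla f_i)^{-1}$, with $\gamma>-1/\beta$, and replies. The server then outputs $w^{(t)}$.

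A procedure is *dual* if it calls only $\nabla f_i^*$. A dual procedure has *budget* $K\ge1$ if, for every $t$, each client makes at most $1+Kt/M$ calls in expectation during the first $t$ rounds. A client joins $t/M$ of these rounds on average.

A procedure has *time constant* $R>1$ if for every instance there is $C<\infty$ such that

$$\mathbb E\|w^{(t)}-w^*\|^2\le C(1-1/R)^t\qquad\text{for all }t.$$

The infimum of such $R$ over all procedures is $R_\infty$. Over dual procedures with budget $K$ it is $R_K$, and over dual procedures with at most one call per participation it is $R_{\rm one}$.

For a tuple $x=(x_1,\dots,x_N)$, write $\bar x$ for its mean and $\tilde x_i=x_i-\bar x$. Put $\langle x,x'\rangle_N=\frac1N\sum_i\langle x_i,x_i'\rangle$, so that $\|x\|_N^2=\|\bar x\|^2+\|\tilde x\|_N^2$. Data heterogeneity is measured by $\zeta=\|y^*\|_N$. In all our upper bounds, $C$ is a dimension-free multiple of $\|w^*\|^2+\zeta^2$.

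Both algorithms access $f_i$ through the following interface.

**Definition 3.4 (Local map).** A local map takes an input $a$, may update a private state, and returns an output $b$. It has *factor* $q\in(0,1)$ and *gains* $(\chi,\ell)$ if there are vectors $a_i^*,b_i^*$ and finite nonnegative functions $S_i$ of the private states such that

$$S_i^++\|b-b_i^*\|^2\le q^2\big(S_i+\|a-a_i^*\|^2\big),\qquad a_i^*=\chi\bar b^*+\ell\,\tilde b_i^*.\tag{1}$$

Here $+$ marks a value after the update. We write $\theta=1-q^2$ and $\sigma=\kappa^{-1/2}$.

## 4 Federated dual triple momentum

The *dual map* keeps one private vector $v$ and makes one call per use. On its first use it sets $v=-\alpha\nabla f_i^*(0)$ and returns $0$. Afterwards it computes

$$y=\frac{q^2v+2\sigma qa}{1-\sigma^2},\qquad w=\nabla f_i^*(y),\qquad v^+=y-\alpha w,\qquad b=qa+\sigma(y-\beta w).\tag{2}$$

Lemma B.2 shows that this map has factor $q$, and that

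$$\chi=-\frac q{1+\theta},\qquad\ell=\frac{\theta-\sigma^2}{q(\theta+\sigma^2)},\qquad w^*=-\frac{2\sigma}{(1+\theta)\alpha}\,\bar b^*.\tag{3}$$

> **Algorithm 1: Federated dual triple momentum (FedDTM).**
> Use the dual map with $q=1-\sigma$, and start from $b_i=0$. In each round:
>
> 1. The server sends $\bar b$ to the cohort.
> 2. Each participant applies the map to $a_i=b_i+(\chi-1)\bar b$, replaces $b_i$ by the output, and uploads the change.
> 3. The server updates $\bar b$ and outputs $-2\sigma\bar b/((1+\theta)\alpha)$.

**Theorem 4.1 (Convergence rate of FedDTM).** Algorithm 1 has time constant $MD$.

Each message is one vector, idle clients do nothing, and the parameters do not depend on $\tau$.

## 5 Federated catch-up splitting

In Algorithm 1 a client advances once every $M$ rounds on average. The next method lets every client advance at every step, although only a few report.

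A *step* consists of $j\ge1$ consecutive rounds. Let $J$ be the union of their cohorts, and define

$$P=\frac{N-1}{\mathbb E|J|-1},\qquad\nu=\mathbb E\,\frac{N-|J|}{|J|(N-1)}.$$

Given a local map with $|\chi|\le1$ and $|\ell|<1$, set

$$\omega=\frac{P\theta}{1-\ell^2},\qquad\lambda=\frac{\nu\chi+\omega\ell}{1+\nu+\omega\ell^2},\qquad\eta=\omega(1-\ell\lambda).\tag{4}$$

> **Algorithm 2: Federated catch-up splitting (FedCUS).**
> Start from $a_i=m_i=0$. In step $k=0,1,\dots$:
>
> 1. Every client applies its map to $a_i$, obtains $b_i$, and sets $e_i=b_i-m_i$.
> 2. The clients in $J$ upload $e_i$. The server appends their average $\hat e=\hat e^{(k)}$ to a log.
> 3. Every client sets $a_i\leftarrow\chi\hat e+\ell m_i+\lambda(e_i-\hat e)$.
> 4. The clients in $J$ set $m_i\leftarrow m_i+\eta(e_i-\hat e)$.

An absent client does no work. Its updates depend only on the log and its own past participation. When it next joins a cohort, it downloads the entries it has not seen and performs all pending updates in order, ending with line 1 of the current step. Thus Algorithm 2 is a black-box procedure.

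Line 4 uses the projection of FedDCD and keeps $\sum_im_i=0$. Consequently $\hat e$ is an unbiased estimate of $\bar b$.

For unlimited local computation we use the *proximal map*. Given a parameter $u>\sqrt\kappa$, put

$$q=\frac{u-1}{u+1},\qquad\gamma=\frac{\kappa-u}{\beta(u-1)},\qquad\gamma'=\frac{\kappa+u}{\beta(u+1)}.$$

The map has no private state, and computes

$$w=\arg\min_x\Big\{\gamma f_i(x)+\tfrac12\|x-a\|^2\Big\},\qquad b=w-\gamma'\nabla f_i(w).\tag{5}$$

The parameter $\gamma$ may be negative. The subproblem is still strongly convex, because $1+\gamma\beta=(\kappa-1)/(u-1)>0$.

**Theorem 5.1 (Convergence rate of FedCUS).** Run Algorithm 2 with the proximal map and

$$u=\sqrt{16X^2+\kappa},\qquad X=\tfrac12\Big(P+\sqrt{P^2+P\nu(\kappa-1)}\Big).$$

Then, for every $k\ge0$,

$$\mathbb E\|\hat e^{(k)}-w^*\|^2\le\frac\kappa{\kappa-1}\Big(\frac{u-1}{u+1}\Big)^{2k}\Big(\|w^*\|^2+\frac{\zeta^2}{\alpha\beta}\Big).\tag{6}$$

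With $j=\lceil N^{1/3}/\tau\rceil$, and the latest log entry as output, the time constant is at most $(1+7N^{-1/3})\sqrt{A^2+B^2}+1$.

### 5.1 Applicability under federated learning

Table 1 compares the guarantees.

| Method | Coefficient of $\sqrt\kappa$ | $N=10^4,\ \tau=100$ |
|---|---|---|
| Accelerated FedDCD | $2\frac{N-1}{\tau-1}$ | 202 |
| FedDTM | $\frac N{2\tau}$ | 50 |
| Minibatch Point-SAGA | $\frac12\sqrt{N/\tau}$ | 5 |
| FedCUS, $j=1$ | $\frac12\sqrt{\frac{N-\tau}{\tau(\tau-1)}+\frac14}$ | 0.56 |
| Lower bound for all procedures | $(1-\frac1N)\max\{\frac{\sqrt N}{2\tau},\frac14\}$ | 0.50 |

*Table 1: Time constants as $\kappa\to\infty$. An iteration of accelerated FedDCD uses two cohorts and counts as two rounds.*

- **Participation.** FedCUS never waits for a particular client and never makes a full pass.
- **Heterogeneity.** The quantity $\zeta$ affects only the prefactor.
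- **Uploads.** Each upload is one vector, and the server needs only their average.
- **Downloads.** For $j=1$, a returning client reads about $M$ log entries and solves as many subproblems. The optimality claim concerns rounds, not download volume.

## 6 Catch-up splitting with a limited budget

With the dual map, each client in Algorithm 2 makes at most $\lceil t/j\rceil$ calls in $t$ rounds. The step length therefore controls the budget.

**Theorem 6.1 (Convergence rate with budget $K$).** Run Algorithm 2 with the dual map and

$$j=\lceil M/K\rceil,\qquad 1/\theta=D+P+3D\sqrt{P\nu}.$$

Output $-2\sigma\hat e/((1+\theta)\alpha)$, where $\hat e$ is the latest log entry. This dual procedure has budget $K$ and time constant at most $\lceil M/K\rceil D+15A$.

## 7 Complexity lower bounds under random participation

**Theorem 7.1 (Lower bounds).** Let $\kappa'=1+(\kappa-1)(1-1/N)$. Then

$$R_\infty\ge\Big(1-\frac1N\Big)\max\{A,B\},\qquad R_{\rm one}\ge\sqrt{1-\frac1N}\;MD,\qquad R_K\ge\frac{M(\sqrt{\kappa'}-1)}{2K}.$$

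The hard instances live in $\ell^2$ and do not depend on the procedure or the horizon. Combining the four theorems with $R_K\ge R_\infty$ answers the question of Section 1.

**Corollary 7.2 (Sharp constants).** For all parameters, $R_K=\Theta(M\sqrt\kappa/K+A+B)$ with absolute constants. As $N\to\infty$, with $\tau,\kappa,K$ free to vary:

- $R_{\rm one}\sim MD$;
- $R_K\sim M\sqrt\kappa/(2K)$ if $K=o(\min\{\sqrt N,\sqrt\kappa,M\})$;
- $R_\infty\sim A$ if $\tau=o(\sqrt N)$;
- $R_\infty\sim B$ if $\sqrt N+N/\sqrt\kappa=o(\tau)$.

Below the threshold $\min\{\sqrt N,\sqrt\kappa,M\}$, doubling the local budget asymptotically halves the number of rounds. Above it, further local work gains at most a constant factor.

## 8 Conclusion and future directions

We determined how local computation trades against communication under random participation. The order is known in every regime, and the leading constant is known in the regimes of Corollary 7.2.

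The constants in the transition regions remain open. In particular, for large $N$ and $\kappa\gg N$, the bounds on $R_\infty$ differ by a factor of up to $\sqrt2$, with the largest gap at $\tau=2\sqrt N$. Our lower bounds are proved only in the linear-span model. It would also be useful to attain the rate of FedCUS with one downloaded vector per participation.

## A Structure of the appendix

Appendix B treats the sampling and the two local maps. Appendix C analyzes Algorithm 2 for an arbitrary local map. Appendix D derives the upper bounds, and Appendix E proves the lower bounds.

## B Preliminaries and lemmas

**Lemma B.1 (Sampling).** Fix a tuple $e$. Let $\hat e$ be its average over $J$, and let $(\Pi e)_i=\mathbf 1_{i\in J}(e_i-\hat e)$. Then

$$\mathbb E\hat e=\bar e,\qquad\mathbb E\|\hat e-\bar e\|^2=\nu\|\tilde e\|_N^2,\qquad\mathbb E\,\Pi e=\frac{\tilde e}P,\qquad\mathbb E\|\Pi e\|_N^2=\frac{\|\tilde e\|_N^2}P.$$

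Moreover, with $\bar n=\mathbb E|J|\ge2$,

$$\nu\le\frac1{j\tau},\qquad\frac1{\bar n}\le\frac1{j\tau}+\frac1N,\qquad jP\le(M+j)\Big(1+\frac2{\bar n}\Big).\tag{7}$$

*Proof.* Given its size, $J$ is uniform. The first two identities are therefore the usual formulas for sampling without replacement.

The $N\times N$ matrix $\Pi$ is an orthogonal projection of rank $|J|-1$. Its expectation commutes with permutations and annihilates constants, so it is a multiple of the centering projection. Comparing traces shows that the multiple is $1/P$. This gives the other two identities.

The average of the $j$ cohort means has variance at most $\|\tilde e\|_N^2/(j\tau)$. By symmetry, its conditional expectation given $J$ is $\hat e$. Jensen's inequality gives the bound on $\nu$. Finally,

$$\bar n=N\big(1-(1-1/M)^j\big)\ge\frac{Nj}{M+j},\qquad P\le\frac N{\bar n}\Big(1+\frac2{\bar n}\Big).\qquad\square$$

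**Lemma B.2 (Dual map).** For every $q\in(0,1)$, the dual map satisfies (1) and (3).

*Proof.* The function $\varphi=f_i-\frac\alpha2\|\cdot\|^2$ is convex and $(\beta-\alpha)$-smooth. Hence

$$\Psi=(\beta-\alpha)\varphi^*-\tfrac12\|\cdot\|^2$$

is convex. Whenever $y=\nabla f_i(w)$, the vector $s=\beta w-y$ is a subgradient of $\Psi$ at $y-\alpha w=\nabla\varphi(w)$.

Put $v^*=y_i^*-\alpha w^*$ and $s^*=\beta w^*-y_i^*$, and define

$$S_i(v)=\Psi(v)-\Psi(v^*)-\langle s^*,v-v^*\rangle\ge0.$$

Define $a_i^*$ and $b_i^*$ by inserting $(y,w,v)=(y_i^*,w^*,v^*)$ into (2):

$$2\sigma q\,a_i^*=(\theta-\sigma^2)y_i^*+q^2\alpha w^*,\qquad2\sigma b_i^*=(\theta+\sigma^2)y_i^*-(1+\theta)\alpha w^*.$$

Since $\bar y^*=0$, these identities give (3).

Write $\delta$ for the deviation of a variable from its starred value. From (2),

$$\delta v^+-q^2\delta v=2\sigma q\,\delta a-\sigma^2\delta s,\qquad\delta b=q\,\delta a-\sigma\,\delta s.$$

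The vector $\delta s$ is a subgradient of $S_i$ at $v^+$. Add the subgradient inequalities towards $v$ and $v^*$, with weights $q^2$ and $1-q^2$:

$$S_i(v^+)-q^2S_i(v)\le\langle\delta s,\delta v^+-q^2\delta v\rangle=q^2\|\delta a\|^2-\|\delta b\|^2.$$

This is (1) for every use after the first.

For the first use, let $v_0=-\alpha\nabla f_i^*(0)$. Assign the value $q^{-2}(S_i(v_0)+\|b_i^*\|^2)$ to the uninitialized state, so that (1) holds again. At $y=0$ we have $\|\delta w\|\le\|y_i^*\|/\alpha$, and hence $S_i(v_0)\le\langle\delta s,\delta v_0\rangle\le4\kappa\|y_i^*\|^2$. $\square$

**Lemma B.3 (Proximal map).** The map (5) satisfies (1) with $S_i=0$, $\chi=1$, $\ell=-\gamma/\gamma'$ and

$$a_i^*=w^*+\gamma y_i^*,\qquad b_i^*=w^*-\gamma'y_i^*.$$

Moreover, $|\ell|<1$ and $\dfrac{1-\ell}{1+\ell}=\dfrac{u(\kappa-1)}{u^2-\kappa}$.

*Proof.* Let $\delta g=\nabla f_i(w)-y_i^*$. Then $\delta a=\delta w+\gamma\,\delta g$ and $\delta b=\delta w-\gamma'\delta g$, so

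$$\delta b+q\,\delta a=(1+q)\Big(\delta w-\frac{\delta g}\beta\Big),\qquad\delta b-q\,\delta a=(1-q)\Big(\delta w-\frac{\delta g}\alpha\Big).$$

The inner product of these two vectors is nonpositive, by the standard inequality

$$(\alpha+\beta)\langle\delta g,\delta w\rangle\ge\alpha\beta\|\delta w\|^2+\|\delta g\|^2.$$

Thus $\|\delta b\|\le q\|\delta a\|$. The remaining claims follow from $\bar y^*=0$ and

$$\gamma'+\gamma=\frac{2u(\kappa-1)}{\beta(u^2-1)}>0,\qquad\gamma'-\gamma=\frac{2(u^2-\kappa)}{\beta(u^2-1)}>0.\qquad\square$$

## C Catch-up splitting with a general local map

**Theorem C.1.** Suppose that $|\chi|\le1$, $|\ell|<1$ and

$$P(1+\nu\Gamma)\le\frac1\theta,\qquad\text{where }\ \Gamma=\frac{(1-\chi\ell)^2}{1-\ell^2}.\tag{8}$$

Put $H=(1-\ell^2)/\theta$. Let $V_k$ be the value of

$$V=\bar S+\|a-a^*\|_N^2+H\|m-\tilde b^*\|_N^2$$

at the start of step $k$ of Algorithm 2. Then

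$$\mathbb EV_k\le q^{2k}V_0,\qquad\mathbb E\|\hat e^{(k)}-\bar b^*\|^2\le\max\{1,2\nu/H\}\,q^{2k}V_0.$$

*Proof.* Subtract $a_i^*$, $b_i^*$, $\tilde b_i^*$ and $\bar b^*$ from $a_i$, $b_i$, $m_i$ and $e_i$, respectively, and keep the same letters. By the second relation in (1), the linear updates in Algorithm 2 are unchanged. Since $\bar m=0$, we have $\bar e=\bar b$ and $\tilde b=m+\tilde e$.

Condition on the earlier steps. Then $b,m,e$ are fixed, and $J$ is independent of them. The updates read

$$\bar a^+=\chi\bar b+(\chi-\lambda)(\hat e-\bar e),\qquad\tilde a^+=\ell m+\lambda\tilde e,\qquad m^+=m+\eta\,\Pi e.$$

Lemma B.1 and the identity $H/P=1/\omega$ give

$$\mathbb E\big[\|a^+\|_N^2+H\|m^+\|_N^2\big]=\chi^2\|\bar b\|^2+(\ell^2+H)\|m\|_N^2+2\Big(\ell\lambda+\frac\eta\omega\Big)\langle m,\tilde e\rangle_N+Q\|\tilde e\|_N^2,$$

where $Q=\lambda^2+\nu(\chi-\lambda)^2+\omega(1-\ell\lambda)^2$.

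By construction, $\ell^2+H=1+q^2H$ and $\ell\lambda+\eta/\omega=1$. The value of $\lambda$ in (4) minimizes $Q$, and the minimum is

$$Q=\frac{\nu\chi^2+\omega+\nu\omega(1-\chi\ell)^2}{1+\nu+\omega\ell^2}.$$

Condition (8) says that $\omega(1-\ell^2)+\nu\omega(1-\chi\ell)^2\le1$. Together with $\chi^2\le1$, this gives $Q\le1$. Therefore

$$\mathbb EV^+\le\bar S^++\|\bar b\|^2+\|m+\tilde e\|_N^2+q^2H\|m\|_N^2=\bar S^++\|b\|_N^2+q^2H\|m\|_N^2\le q^2V,$$

where the last inequality is (1).

Finally, $\nu\le1/2$ by (7), and so

$$\mathbb E\|\hat e\|^2=\|\bar b\|^2+\nu\|\tilde b-m\|_N^2\le\|b\|_N^2+2\nu\|m\|_N^2\le\max\{1,2\nu/H\}\,V.$$

Taking total expectations finishes the proof. $\square$

A step takes $j$ rounds, and $q^{2/j}\le1-\theta/j$. Under (8), the time constant in rounds is thus at most $j/\theta$.

## D Derivation of the results in the main text

**Proof of Theorem 4.1.** For $q=1-\sigma$ we have $\theta=1/D$, $\ell=1$ and $|\chi|\le1$. Define $a_i=\chi\bar b+\tilde b_i$ for every client, whether or not it participates. Then $\|a-a^*\|_N\le\|b-b^*\|_N$.

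Let $W=\bar S+\|b-b^*\|_N^2$. Each client is updated with probability $1/M$, so (1) gives

$$\mathbb EW^+\le\Big(1-\frac1M\Big)W+\frac{q^2}M\big(\bar S+\|a-a^*\|_N^2\big)\le\Big(1-\frac1{MD}\Big)W.$$

The claim follows from $\|\bar b-\bar b^*\|^2\le W$ and (3). $\square$

**Proof of Theorem 5.1.** *Condition (8).* Lemma B.3 gives $\Gamma=u(\kappa-1)/(16X^2)$. Since $P\nu(\kappa-1)=4X(X-P)$ and $u\ge4X$,

$$P(1+\nu\Gamma)=P+\frac u4\Big(1-\frac PX\Big)\le\frac u4\le\frac{(u+1)^2}{4u}=\frac1\theta.$$

*The prefactor.* We have $\bar b^*=w^*$ and

$$V_0=\|w^*\|^2+\frac{\gamma'^2-q^2\gamma^2}{1-q^2}\,\zeta^2=\|w^*\|^2+\frac{\zeta^2}{\alpha\beta}.$$

Since $1-\ell^2=4\Gamma/(1+\Gamma)^2$,

$$\frac{2\nu}H=\frac{\nu\theta}2\Big(\Gamma+2+\frac1\Gamma\Big)\le\frac12+\frac1{\kappa-1}.$$

Here we used $\nu\le1/2$, the bound $\nu\theta(\Gamma+2)\le\theta(1+\nu\Gamma)\le1$, and $\theta/\Gamma\le4/(\kappa-1)$. Theorem C.1 now yields (6).

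*The time constant.* Suppose that $jP\le cM$ with $c\ge1$. Since $j\nu\le1/\tau$, the definition of $X$ gives $jX\le cA$. Hence

$$\frac j\theta\le\frac{ju}4+j\le\sqrt{c^2A^2+j^2B^2}+j.\tag{9}$$

Put $\varepsilon=N^{-1/3}$. If $\tau\ge N^{1/3}$, then $j=1$, and we may take $c=\tau/(\tau-1)\le1+2\varepsilon$. The claim follows.

Otherwise $\varepsilon<1/2$ and $N^{1/3}\le j\tau\le2N^{1/3}$. Using $A\ge\max\{M,\sqrt{N\kappa}/(2\tau)\}$, we get

$$j\le\varepsilon M\le\varepsilon A,\qquad jB\le\frac{j\tau}{2\sqrt N}A\le\sqrt\varepsilon\,A.$$

By (7), $jP\le(1+\varepsilon)(1+\frac52\varepsilon)M\le(1+5\varepsilon)M$. Thus (9) is at most $(1+7\varepsilon)A$. $\square$

**Proof of Theorem 6.1.** The budget holds because $\lceil t/j\rceil\le1+Kt/M$. From (3), $|\chi|\le1$ and

$$1-\ell^2=\frac{\theta\,(1/D-\theta)(2\sigma+\sigma^2+\theta)}{q^2(\theta+\sigma^2)^2}>0,\qquad1-\chi\ell=\frac{\theta(2+\theta+\sigma^2)}{(1+\theta)(\theta+\sigma^2)}.$$

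Since $1/(2\sigma)\le D$, it follows that

$$\Gamma\le\frac{9\theta}{2\sigma(1/D-\theta)}\le\frac{9D^2}{1/\theta-D}.$$

The choice of $\theta$ gives $(1/\theta-P)(1/\theta-D)\ge9D^2P\nu$, which implies (8).

We have $j\le2M$, so (7) gives $jP\le6M$ and $j^2P\nu\le6N/\tau^2$. Using $D\le\sqrt\kappa$ and $2A\ge M+\sqrt{N\kappa}/\tau$, we conclude that

$$\frac j\theta\le jD+6M+3\sqrt6\,\frac{\sqrt{N\kappa}}\tau\le jD+15A.\qquad\square$$

## E Complexity lower bounds

We prove Theorem 7.1 with three instances.

### E.1 The bound involving $A$

Index the coordinates by the nonempty words over $[N]$ in which adjacent letters differ. Write $|x|$ for the length of a word, and use the constant $w_\emptyset=1$. For an angle $\phi$, define

$$f_i(w)=\frac\alpha2\|w\|^2+\frac{\beta-\alpha}2\sum_x\big(w_{xi}\cos\phi-w_x\sin\phi\big)^2,\tag{10}$$

where $x$ runs over the words that do not end in $i$, including $\emptyset$.

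For fixed $i$, the pairs $\{x,xi\}$ are disjoint, so Assumption 3.1 holds. Every oracle of client $i$ acts separately on these blocks. It maps a zero block to zero, except for the singleton block $\{i\}$.

*The minimizer.* Put $n=N-1$ and

$$Y=\tfrac12\Big(N+\sqrt{N^2+n(\kappa-1)^2/\kappa}\Big),\qquad z=1-\frac NY\in(0,1),\qquad\rho=\sqrt{z/n}.$$

There are $Nn^{k-1}$ words of length $k$. The vector $w_x=\rho^{|x|}$ has squared norm $(N/n)z^k$ on these words, so it lies in $\ell^2$. Differentiating $\sum_if_i$ shows that it is the minimizer if

$$N\rho=(\kappa-1)(\sin\phi-\rho\cos\phi)(\cos\phi-n\rho\sin\phi).$$

This equation is equivalent to

$$N\rho\,\frac{\kappa+1}{\kappa-1}=(1+z)\sin2\phi+(N-2)\rho\cos2\phi.\tag{11}$$

The maximum of the right side over $\phi$ is

$$\sqrt{(1+z)^2+(N-2)^2\rho^2}=\sqrt{(1-z)^2+N^2\rho^2}.$$

The identity $Y(Y-N)=n(\kappa-1)^2/(4\kappa)$ gives $(1-z)^2=4\kappa N^2\rho^2/(\kappa-1)^2$. Hence this maximum equals the left side of (11). Choose a maximizing $\phi$, so that $w_x^*=\rho^{|x|}$.

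*The reachable coordinates.* Let $\mathcal W_t$ be the set of words $x_1\cdots x_k$ for which there are rounds $t_1<\dots<t_k\le t$ with $x_l\in I_{t_l}$ for all $l$. This set is closed under taking nonempty prefixes.

All vectors stored after round $t$ are supported on $\mathcal W_t$. Indeed, by induction, a participant $i$ starts the round with vectors supported on $\mathcal W_{t-1}$. Add to this set the word $i$ and all admissible words $xi$ with $x\in\mathcal W_{t-1}$. The result is a subset of $\mathcal W_t$ and a union of blocks of $f_i$ that includes $\{i\}$. No amount of local work can leave it.

Let $Z\sim\mathrm{Bin}(t,1/M)$. Matching letters greedily shows that a fixed word of length $k$ lies in $\mathcal W_t$ with probability $\Pr(Z\ge k)$. Therefore

$$\mathbb E\|w^{(t)}-w^*\|^2\ge\frac Nn\,\mathbb E\sum_{k>Z}z^k=\|w^*\|^2\,\mathbb Ez^Z=\Big(1-\frac\tau Y\Big)^t\|w^*\|^2.$$

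Finally,

$$N^2+n(\kappa-1)^2/\kappa\ \ge\ n^2+n\kappa\ \ge\ (n/N)^2(N^2+N\kappa).$$

It follows that $R_\infty\ge Y/\tau\ge(1-1/N)A$.

### E.2 The bound involving $B$

Use (10) with a two-letter alphabet. Give each of the two functions to $\lfloor N/2\rfloor$ clients, and give $\frac\alpha2\|w\|^2$ to the remaining client if $N$ is odd. The total objective is proportional to the two-client objective of E.1 with condition number

$$\kappa''=1+(\kappa-1)\frac{2\lfloor N/2\rfloor}N\ge\Big(1-\frac1N\Big)\kappa.$$

Choose $\phi,Y,z$ as in E.1 for the parameters $(2,\kappa'')$.

Each round increases the length of the reachable words by at most one. Thus $\|w^{(t)}-w^*\|^2\ge z^t\|w^*\|^2$, and

$$R_\infty\ge\frac1{1-z}=\frac{(\sqrt{\kappa''}+1)^2}{4\sqrt{\kappa''}}\ge\Big(1-\frac1N\Big)B.$$

### E.3 Dual procedures

Index the coordinates by $k\ge0$, and put

$$\Delta=\frac1\alpha-\frac1\beta,\qquad\mu=\frac N{(N-1)\beta},\qquad r=1-\frac1{\sqrt{\kappa'}}.$$

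Then $\kappa'=1+\Delta/\mu$. Let $(\mathsf dx)_k=x_k-x_{k+1}$, and let $U=\{x:x_0=1,\ 0\le x_k\le r^k\}$. Define

$$h(y)=\max_{x\in U}\Big\{-\langle\mathsf dx,y\rangle-\frac1{2\Delta}\|\mathsf dx\|^2-\frac1\Delta\sum_{k\ge0}r^kx_{k+1}\Big\}.$$

The set $U$ is compact and convex, and $\mathsf d$ is injective on $\ell^2$. Thus $h$ is the conjugate of a closed $(1/\Delta)$-strongly convex function of $-\mathsf dx$. It is convex and $\Delta$-smooth, and $\nabla h(y)=-\mathsf dx$ at the maximizer $x$. The derivative of the maximand with respect to $x_{k+1}$ is

$$y_k-y_{k+1}+\frac1\Delta\big((\mathsf dx)_k-(\mathsf dx)_{k+1}-r^k\big).\tag{12}$$

Define the instance by $f_1^*=h+\frac1{2\beta}\|\cdot\|^2$ and $f_i=\frac\beta2\|\cdot\|^2$ for $i\ge2$. It satisfies Assumption 3.1.

*The minimizer.* Take $x_k=r^k$ and $y=\mathsf dx/\mu$. Then (12) equals $r^k\big((1-r)^2\kappa'-1\big)/\Delta=0$, so $\nabla h(y)=-\mu y$. The point

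$$w=\nabla f_1^*(y)=-\frac y{(N-1)\beta}$$

satisfies $\sum_i\nabla f_i(w)=y+(N-1)\beta w=0$. Hence $w^*$ is a nonzero multiple of $(r^k)_{k\ge0}$.

*The reachable coordinates.* Suppose that a query has $y_k=0$ for all $k\ge l$. Maximize over those $x\in U$ with $x_k=0$ for all $k>l$. At this restricted maximizer, (12) equals $(x_l-r^l)/\Delta\le0$ for $k=l$, and $-r^k/\Delta<0$ for $k>l$. It is therefore the maximizer over all of $U$, and $\nabla h(y)$ is supported on $\{0,\dots,l\}$.

Each call by client 1 thus reveals at most one new coordinate, and the other clients reveal none. If client 1 has made $Z$ calls by round $t$, then

$$\|w^{(t)}-w^*\|^2\ge r^{2Z}\|w^*\|^2.$$

With one call per participation, $Z$ is at most a $\mathrm{Bin}(t,1/M)$ variable. Hence $\mathbb Er^{2Z}\ge(1-(1-r^2)/M)^t$. Since $(1-1/N)\kappa\le\kappa'\le\kappa$,

$$R_{\rm one}\ge\frac M{1-r^2}=\frac{M\sqrt{\kappa'}}{2-1/\sqrt{\kappa'}}\ge\sqrt{1-\frac1N}\;MD.$$

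With budget $K$, Jensen's inequality gives $\mathbb Er^{2Z}\ge r^{2+2Kt/M}$. Every attainable time constant $R$ therefore satisfies

$$\frac1R\le1-r^{2K/M}\le\frac{2K}M\log\frac1r\le\frac{2K}{M(\sqrt{\kappa'}-1)}.$$

This completes the proof of Theorem 7.1. $\square$
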